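\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf A classification of the microscopic limits of unitary ensembles
with locally polynomial potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akemann and Fyodorov used the fact that, for a polynomial potential, the wave
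functions of the orthogonal polynomials and of their Cauchy transforms solve the
same differential equation. We show that such an equation appears in the
microscopic limit even if there is none at finite $N$, and we use it to list the
possible limits. The measure defining the ensemble may depend on $N$ and is
arbitrary outside the window of observation. Inside, we assume that after
multiplication by the exponential of a polynomial of bounded degree it converges
vaguely to an atomless measure with power-law tails, and that the mean eigenvalue
density has a non-degenerate limit on some interval. Then every subsequential
limit of the correlation kernel is either an explicit kernel of finite rank or is
determined by the limiting measure and one real polynomial. All kernels in our
list occur. If the measure is asymptotically Lebesgue measure up to an exponential
tilt, the only such limits are the sine process, the Airy process, and finite
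Gaussian ensembles of one size or of two consecutive sizes. As an application we
obtain the Tracy--Widom law for the standardized largest eigenvalue, for every
sequence of $C^2$ potentials with $\inf W_N''>0$ and $\sup W_N''/\inf W_N''$
bounded.
\end{abstract}

\section{Introduction}\label{intro}

Averages of ratios of characteristic polynomials generate the eigenvalue
correlations of a random matrix ensemble. It is largely through them that Random
Matrix Theory is compared with field theory, quantum chaos and number theory. In
the unitary ensembles they are determinants built from orthogonal polynomials and
their Cauchy transforms \cite{FS,BDS}. The comparison relies on microscopic
universality, and here one may ask two questions. The first is whether a given
ensemble has the expected limit. The second is which limits are possible at all.

Much is known about the first question. For analytic potentials the
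Riemann--Hilbert method gives the sine kernel in the bulk and the Airy kernel at a
regular soft edge \cite{DKMVZ}. Special double scaling limits lead to kernels of
Painlev\'e type \cite{BI,CK,CV,CIK,CK2}, and the birth of a new cut leads to
ensembles of finite size \cite{birth}; see \cite{Kui} for a review. Analyticity
has been relaxed in the bulk \cite{PS,LL1} and, to a lesser extent, at the soft
edge \cite{MM,BEY}. Ratios of characteristic polynomials were treated in
\cite{SF,Van,BS}. These results start from an equilibrium measure of prescribed
local behaviour, or from an assumed limit of the kernel.

Several approaches are more local. Lubinsky observed that the limits are
reproducing kernels of de Branges spaces \cite{Lub}, and Levin and Lubinsky
reduced the Airy limit to its validity on the diagonal \cite{LL2}. Bourgade and
Huang characterized the Sine$_\beta$ and Airy$_\beta$ processes, for rational
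$\beta$, by their loop equations \cite{BH}. Closest in spirit to our work are the
theorems of Eichinger, Luki\'c and Simanek \cite{ELS} and of Eichinger, Luki\'c
and Woracek \cite{ELW}. For a measure that does \emph{not} depend on $N$ they show
that the limit at a point is dictated by the tangent measure there, with Lebesgue
measure corresponding to the sine kernel. This cannot remain true for the
$N$-dependent measures of Random Matrix Theory. Up to an exponential tilt, the
Gaussian weight is just as flat on the microscopic scale at the soft edge as it is
in the bulk.

Our aim is to answer the second question for $N$-dependent measures. We assume
that in the window of observation the measure is asymptotically $e^{-V_N}\nu$.
Here $V_N$ is any real polynomial of bounded degree, whose coefficients may
diverge, and $\nu$ is an atomless measure with power-law tails. For uniformly
smooth potentials this holds, with $\nu$ equal to Lebesgue measure, at every point
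and on every scale $N^{-\delta}$. We also assume that the mean density has a limit
on some interval, and that this limit is not purely atomic on the support of
$\nu$. Nothing is assumed about an equilibrium measure. Theorem~\ref{main} gives
the exact list of subsequential limits: apart from kernels of finite rank, they are
labelled by one real polynomial. When $V_N$ is linear and $\nu$ is Lebesgue
measure, only the sine kernel, the Airy kernel and Hermite kernels remain. We are
not aware of an earlier proof even of this special case.

The method comes from Akemann and Fyodorov \cite{AF}, who followed Kanzieper and
Freilikher \cite{KF}. For a polynomial potential they showed that the wave
functions of the polynomials and of the Cauchy transforms obey one second order
equation. They passed to the limit heuristically, in the one-cut case and away
from multicritical points. We reverse the order of these steps. The wave functions
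have limits because of positivity alone. The Wronskian of the two limits has no
jump far out on the real axis and grows at most like a power, and this produces the
differential equation. Positivity then selects the solutions.

In sect.~\ref{defs} we fix the notation and state the theorem. Sect.~\ref{diff}
contains the passage to the limit and the differential equation. In
sect.~\ref{univ} we complete the proof and apply the result to the hard edge, the
bulk, the soft edge and the largest eigenvalue. Its limitations are discussed in
sect.~\ref{con}.

\section{Definitions}\label{defs}

Let $\mu_N$ be a positive measure on $\R$ with infinite support and finite
moments. The eigenvalues are distributed according to
\begin{equation}\label{ens}
\frac1{\mathcal Z_N}\,\Delta(\la)^2\prod_{j=1}^N d\mu_N(\la_j),
\qquad \Delta(\la)=\prod_{i>j}(\la_i-\la_j).
\end{equation}
An affine change of variables preserves this form. We therefore suppose that the
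centring and magnification have already been done, so that $\la$ is the
microscopic variable. The size $N$ tends to infinity along some sequence.

Let $p_n$ be the orthonormal polynomials of $\mu_N$, let
$q_n(z)=\int p_n(x)(x-z)^{-1}d\mu_N(x)$ be their Cauchy transforms, and let
$c_N>0$ be the leading coefficient of $p_{N-1}$ divided by that of $p_N$. Given a
real polynomial $V_N$ we define the wave functions and the reduced measure by
\begin{equation}\label{wave}
\Psi_N=\sqrt{c_N}\,e^{-V_N/2}\binom{p_N}{p_{N-1}},\qquad
X_N=\sqrt{c_N}\,e^{V_N/2}\binom{q_N}{q_{N-1}},\qquad
\nu_N=e^{V_N}\mu_N .
\end{equation}
Write $[u,v]=u_1v_2-u_2v_1$. The eigenvalues form a determinantal process with
respect to $\nu_N$, with the Christoffel--Darboux kernel
\begin{equation}\label{kernel}
K_N(z,z')=\frac{[\Psi_N(z),\Psi_N(z')]}{z-z'} .
\end{equation}
Their mean counting measure is $\rho_N=K_N(x,x)\,\nu_N$. Neither the bracket nor
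the kernel changes if the vectors are multiplied by a matrix in $SL_2(\R)$.
Throughout, $z=x+iy$, $\C_+=\{y>0\}$, powers take their principal values, and
$c,C$ denote positive constants. A \emph{sector} is a set
$\epsilon\le\arg z\le\pi-\epsilon$ with $0<\epsilon<\pi/2$.

Fix an odd integer $d\ge1$. Fix also a non-zero, locally finite measure $\nu$
without atoms, such that
\begin{equation}\label{tail}
d\nu=\sigma_\pm\,|x|^\al\,\omega(1/x)\,dx\qquad\mbox{for }\pm x>R_0 .
\end{equation}
Here $\sigma_\pm\ge0$, $\al\in\R$, and $\omega$ is real analytic at $0$ with
$\omega(0)=1$. We take $R_0$ so large that $\omega(1/z)$ is holomorphic and
non-zero for $|z|>R_0$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\deg V_N\le d$, and $\nu_N\to\nu$ vaguely, that is, when tested
against continuous functions of compact support.
\item[(A2)] On some open interval $J$ the measures $\rho_N$ converge vaguely to a
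locally finite measure $\rho$ whose restriction to $\supp\nu$ has a non-zero
atomless part.
\end{itemize}

For example, magnify a weight $e^{-N\mathcal V_N}$ by the factor $1/\ell_N$ around
a point near which $\mathcal V_N^{(d+1)}$ is uniformly bounded. If
$N\ell_N^{d+1}\to0$, Taylor's formula gives (A1) with $\nu=dx$. Hard edges, root
singularities, jumps and microscopic mass terms lead to other measures of the form
(\ref{tail}). The $\mu_N$ themselves may be singular or discrete.

Assumption (A2) says that the window has been chosen on the right scale. Given
(A1), it is necessary for $K_N$ to converge locally uniformly to a non-zero kernel.
It holds whenever the eigenvalues converge in distribution to a point process on
$\supp\nu$ that is not almost surely empty and hits no fixed point with positive
probability. Indeed, the variance of the number of eigenvalues in a set is at most
its mean, so that the means converge as well.

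We now describe the limits. Let $l\ge1$ and $0<\tau\le1$. Let $U$ be a real
polynomial of degree at most $d+1$, with a non-negative coefficient of $x^{d+1}$,
such that $\int(1+x^2)^{l-1}e^{-U}d\nu<\infty$. Let $\varphi_j$ be $e^{-U/2}$
times the $j$th orthonormal polynomial of $e^{-U}\nu$. We call
\begin{equation}\label{island}
K(z,z')=\sum_{j=0}^{l-2}\varphi_j(z)\varphi_j(z')
+\tau\,\varphi_{l-1}(z)\varphi_{l-1}(z')
\end{equation}
an \emph{island kernel}. It describes the ensemble (\ref{ens}) for the measure
$e^{-U}\nu$, of size $l$ with probability $\tau$ and of size $l-1$ otherwise.

The other limits are labelled by a function $\theta$ on $\C_+$. We call $\theta$
an \emph{admissible exponent} in the following cases, where $P$ is a real
polynomial of degree at most $d$.
\begin{itemize}
\item \emph{Bulk type:} $\theta(z)=iP(z)$, where $P$ has odd degree and positive
leading coefficient, and $P(0)=0$. We require $\sigma_->0$ and $\sigma_+>0$.
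\item \emph{Edge type:} $\theta(z)=z^{1/2}P(z)$, where $P$ is negative near
$-\infty$. We require $\sigma_->0$. If also $\sigma_+>0$, the degree of $P$ must be
odd.
\item \emph{Reflected edge type:} $\theta(z)=(-z)^{1/2}P(-z)$, under the same
conditions with $\sigma_+$ and $\sigma_-$ exchanged.
\end{itemize}
To each of them belongs a Riemann--Hilbert problem RH$(\nu,\theta)$ of the kind
introduced in \cite{FIK}. It asks for $\C^2$-valued functions $\Psi,X$ with three
properties.
\begin{itemize}
\item[(R1)] $\Psi$ is entire, $X$ is holomorphic in $\C\setminus\R$, both commute
with complex conjugation, and $[\Psi,X]=-1$.
\item[(R2)] For every $R$, the function $X-\mathcal C_R\Psi$ continues
holomorphically across $(-R,R)$, where
$\mathcal C_R(z)=\int_{-R}^R(x-z)^{-1}d\nu(x)$.
\item[(R3)] For large $z\in\C_+$ we have
$|\Psi|\le C|z|^{1/4-\al/2}e^{-\re\theta}$ and
$|X|\le C|z|^{1/4+\al/2}e^{\re\theta}$.
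\end{itemize}
Where $\nu$ has an analytic density, (R2) is the usual jump relation
$X_+-X_-=2\pi i\,\Psi\,d\nu/dx$.

\begin{theorem}\label{main}
Let $d$ and $\nu$ be as above.

{\rm(a)} For every admissible $\theta$ the problem {\rm RH}$(\nu,\theta)$ has a
solution. It is unique up to a common left factor in $SL_2(\R)$, and so it defines
a kernel $K_{\nu,\theta}$ as in eq.~(\ref{kernel}). Different exponents give
different kernels.

{\rm(b)} Assume {\rm(A1)} and {\rm(A2)}. There are $T_N\in SL_2(\R)$ such that
every subsequence has a further subsequence along which
\[
T_N\Psi_N\to\Psi\ \mbox{ in }\C,\qquad T_NX_N\to X\ \mbox{ in }\C\setminus\R,
\qquad K_N\to K\ \mbox{ in }\C^2,
\]
locally uniformly. The eigenvalues then converge in distribution to the
determinantal process with kernel $K$ with respect to $\nu$. Either $K$ is an
island kernel, or $(\Psi,X)$ solves {\rm RH}$(\nu,\theta)$ for an admissible
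$\theta$ and $K=K_{\nu,\theta}$.

{\rm(c)} Every island kernel and every $K_{\nu,\theta}$ is the limit of $K_N$ for
some sequence of ensembles satisfying {\rm(A1)} and {\rm(A2)}.
\end{theorem}

The theorem also covers the characteristic polynomials $D(z)=\prod_j(z-\la_j)$.
Take distinct points $a_1,\dots,a_L\in\C$ and distinct points
$b_1,\dots,b_M\notin\R$, and consider $n\ge M$ eigenvalues with the measure
$\mu_N$. By \cite{FS,BDS}, the average of $\prod D(a_i)/\prod D(b_j)$ is a non-zero
constant times the determinant with rows $(p_{n-M},\dots,p_{n+L-1})(a_i)$ and
$(q_{n-M},\dots,q_{n+L-1})(b_j)$, divided by $\Delta(a)\Delta(b)$.

Let $L+M=2s$ and $n=N-(L-M)/2$, so that the indices run from $N-s$ to $N+s-1$. The
$q_k$ obey the three-term recursion of the $p_k$ for $k\ge1$. An invertible column
operation therefore gives
\begin{equation}\label{ratio}
\left\langle\frac{\prod_{i=1}^Le^{-V_N(a_i)/2}D(a_i)}
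{\prod_{j=1}^Me^{-V_N(b_j)/2}D(b_j)}\right\rangle_{\!n}
=\frac{\gamma_N}{\Delta(a)\Delta(b)}\,
\det\begin{pmatrix}a_i^k\,\Psi_N(a_i)^{\mathsf T}\\[2pt]
b_j^k\,X_N(b_j)^{\mathsf T}\end{pmatrix}_{k=0,\dots,s-1},
\end{equation}
with $\gamma_N\neq0$ independent of the arguments. For $L=M$, putting $a_i=b_i$
and using $[\Psi_N,X_N]=-1$ (Lemma~\ref{finite} below) shows that $\gamma_N$ is a
sign depending only on $s$. The determinant is unchanged by $T_N$. Hence, along
the subsequences in (b), it converges to the same determinant formed with $\Psi$
and $X$.

\section{A differential equation for the limiting wave functions}\label{diff}

We use two classical tools. A \emph{Pick function} is a holomorphic function $f$
on $\C_+$ with $\im f\ge0$. It has a representation
\[
f(z)=a+bz+\int\Big(\frac1{x-z}-\frac x{1+x^2}\Big)d\varsigma(x),\qquad
a\in\R,\quad b\ge0,\quad \int\frac{d\varsigma}{1+x^2}<\infty ,
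\]
and we call $\varsigma\ge0$ its measure. Pick functions bounded at $i$ form a
normal family, and their convergence implies vague convergence of the measures. If
$f\not\equiv0$, then $-1/f$ is also a Pick function, and
\begin{equation}\label{pick}
|f(z)|\le C|f(i)|\,\frac{1+|z|^2}y,\qquad
|(\log f)'|\le\frac Cy,\qquad |(\log f)''|\le\frac C{y^2}.
\end{equation}
The last two bounds hold because $0\le\im\log f\le\pi$.

The second tool removes negative powers of $y$.
\begin{itemize}
\item[(M)] If $f$ is holomorphic on a closed disc $|z-a|\le\delta$ with $a\in\R$,
and $|f|\le(\delta/|y|)^k$ there, then $|f|\le C_k$ for $|z-a|\le\delta/2$.
\end{itemize}
We may take $k$ to be an integer. Then (M) is the maximum principle for
$(1-(z-a)^2/\delta^2)^kf$, since the first factor has modulus $(2|y|/\delta)^k$ on
the circle. In particular, a function that is holomorphic for large $|z|$ and
bounded by $C|z|^k/|y|^{k'}$ has at most a pole at infinity.

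\subsection{Finite $N$}

By a \emph{frame} we mean a matrix $T\in SL_2(\R)$. Given a frame we write
\begin{equation}\label{frame}
T\Psi_N=\binom{\tilde\psi}{\psi},\qquad TX_N=\binom{\tilde\chi}{\chi},\qquad
m=\frac{\tilde\psi}{\psi},\qquad g=\psi\chi,\qquad h=-\frac{\psi'}{\psi}.
\end{equation}
We use the same notation for the limits, and add an index $N$ when both occur.
Every non-trivial real combination of the two components is the function $\psi$ of
some frame.

\begin{lemma}\label{finite}
We have $[\Psi_N,X_N]=-1$, and in every frame the following hold.

{\rm(i)} The zeros of $\psi$ are real and simple, $m$ is a non-constant Pick
function, and $K_N(x,x)=\psi^2m'$.

{\rm(ii)} $g$ is a Pick function with measure $\psi^2\nu_N$, and
$\im(-1/g)\ge\im m$ in $\C_+$.

{\rm(iii)} If $\psi$ has $k$ zeros in $[a-r,a+r]$, then
$\rho_N([a-2r,a+2r])\ge\frac34(k-1)$.
\end{lemma}

\begin{proof}
The statements do not depend on $V_N$, so let $V_N=0$. The kernel reproduces
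constants, which gives $[\Psi_N(z),X_N(z)]=-\int K_N(z,x)\,d\mu_N(x)=-1$. Part (i)
follows from $\im(\tilde\psi\,\overline\psi)=yK_N(z,\bar z)$ and
$\tilde\psi'\psi-\tilde\psi\psi'=K_N(x,x)$, because $K_N(z,\bar z)>0$.

For (ii) write
\[
g(z)=\int\frac{\psi(x)^2}{x-z}\,d\mu_N(x)
-\int\frac{\psi(x)-\psi(z)}{x-z}\,\psi(x)\,d\mu_N(x).
\]
The polynomial $\psi$ has degree at most $N$ and is orthogonal to all degrees below
$N-1$. So the second integral is a real constant. Next we insert
$x-x'=(x-z)-(x'-\bar z)+2iy$ and obtain
\[
[X_N(z),X_N(\bar z)]=\iint\frac{(x-x')K_N(x,x')}{(x-z)(x'-\bar z)}\,d\mu_N\,d\mu_N
=2iy\Big(\sum_{n<N}|q_n(z)|^2-\int\frac{d\mu_N}{|x-z|^2}\Big).
\]
By Bessel's inequality $\im(\tilde\chi/\chi)\le0$ in $\C_+$. It remains to note
that $-1/g=m-\tilde\chi/\chi$.

For (iii) let $x_1,\dots,x_k$ be the zeros and put $e_j=\psi/(x-x_j)$. This is a
multiple of $K_N(x,x_j)$. The $e_j$ are orthogonal, since $K_N(x_i,x_j)=0$ for
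$i\ne j$. If $f=\sum t_je_j$ with $\sum t_j=0$, then
$(x-a)f=\sum t_j(x_j-a)e_j$, so that $\|(x-a)f\|\le r\|f\|$. At least three
quarters of the mass of $f^2\mu_N$ therefore lies in $[a-2r,a+2r]$. Now sum over an
orthonormal basis of this $(k-1)$-dimensional space.
\end{proof}

\subsection{The large-$N$ limit}

\begin{proposition}\label{limit}
Under {\rm(A1)} and {\rm(A2)} the convergence statements of
Theorem~\ref{main}{\rm(b)} hold. The limit satisfies {\rm(R1)} and {\rm(R2)}, and
$\Psi$ does not vanish. In every frame, $\psi$ has only real and simple zeros, $m$
is a non-constant Pick function, $g$ is a Pick function with measure $\psi^2\nu$,
and
\begin{equation}\label{hbound}
|h(z)|\le C\,\frac{(1+|z|)^{d+1}}{|y|},\qquad
\lim_{y\to+\infty}\frac{h(iy)}{(iy)^d}\in[0,\infty).
\end{equation}
\end{proposition}

\begin{proof}
Choose the frame $T_N$ so that $m_N(i)=i$. We pass to subsequences without further
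mention. The first step adapts the classical compactness argument for polynomials
with real zeros \cite[Ch.~VIII]{Levin}.

\emph{Step 1: the logarithmic derivative.} By (A2) and Lemma~\ref{finite}(iii),
the number of zeros $x_j$ of $\psi_N$ in each compact subset of $J$ is bounded. We
may assume that they converge to a discrete subset of $J$. Let $\rho_c$ be the
atomless part of $\rho|_{\supp\nu}$. Choose $x_0\in J\cap\supp\rho_c$ and
$\delta>0$ such that $[x_0-3\delta,x_0+3\delta]$ lies in $J$ and contains no zero
of $\psi_N$ for large $N$. With $s=z-x_0$ and $s_j=x_j-x_0$ we have
\begin{equation}\label{hN}
h_N=\tfrac12V_N'+\sum_j\frac1{x_j-z}
=\Pi_N(s)+s^d\int\frac{d\eta_N(t)}{1-st},\qquad
\eta_N=\sum_js_j^{-d-1}\delta_{1/s_j}.
\end{equation}
Here $\Pi_N$ is a real polynomial of degree less than $d$. The measure $\eta_N$
lives on $|t|\le1/(3\delta)$, and it is positive because $d$ is odd. Let
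$\Lambda_N$ be the mass of $\eta_N$ plus the moduli of the coefficients of $\Pi_N$.
We claim that $\Lambda_N$ is bounded.

Otherwise we may assume that $\Lambda_N\to\infty$ and that $h_N/\Lambda_N$
converges uniformly on $|s|\le2\delta$. The limit $h_\infty$ is not identically
zero, since the moduli of its first $d+1$ Taylor coefficients add up to one. The
set $\supp\rho_c\cap(x_0-\delta,x_0+\delta)$ is uncountable. So it contains a point
$x_*$ with $h_\infty(x_*)\neq0$ that is not an endpoint of a gap of $\supp\nu$.

The representation of $m_N$, together with $m_N(i)=i$, gives
\begin{equation}\label{mN}
c\le m_N'\le C,\qquad |m_N''|\le C\qquad\mbox{on }[x_0-2\delta,x_0+2\delta].
\end{equation}
Hence $(\log K_N(x,x))'=-2h_N+O(1)$ tends uniformly to $+\infty$ or to $-\infty$ on
a neighbourhood of $x_*$. Suppose the first, the other case being symmetric. Inside
this neighbourhood take a compact interval $B$ to the right of $x_*$ with
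$\nu(B)>0$, and an open interval $B'\ni x_*$ at a positive distance from $B$. Then
\[
\rho_N(B')\le\nu_N(B')\sup_{B'}K_N(x,x)
=o(1)\,\nu_N(B)\inf_BK_N(x,x)\le o(1)\,\rho_N(B)\to0 .
\]
This contradicts $x_*\in\supp\rho$ and proves the claim. We may thus assume that
$\Pi_N\to\Pi$ and that $\eta_N\to\eta$ weakly.

\emph{Step 2: convergence of $\Psi_N$.} Let $E_d(u)=(1-u)e^{u+\dots+u^d/d}$.
Integration of eq.~(\ref{hN}) gives
\[
\psi_N(z)=\psi_N(x_0)\,e^{-\int_0^s\Pi_N}\prod_jE_d(s/s_j).
\]
Since $\log|E_d(u)|\le C|u|^{d+1}$, the functions $\psi_N/\psi_N(x_0)$ are locally
bounded in $\C$. By Step 1 and eq.~(\ref{mN}), $K_N(x,x)$ is comparable to
$\psi_N(x_0)^2$ for $|x-x_0|\le\delta$. Both $\rho_N$ and $\nu_N$ give this interval
a mass that stays away from $0$ and $\infty$, so $|\psi_N(x_0)|$ does the same.
Thus $\psi_N\to\psi\not\equiv0$. The entire functions $\tilde\psi_N=m_N\psi_N$ are
locally bounded by eq.~(\ref{pick}) and (M). So $T_N\Psi_N\to\Psi$ and $K_N\to K$.

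Together with (A1) and Hadamard's inequality this gives convergence of the Fredholm
series for the Laplace functionals, and hence convergence in distribution. Also
$\rho_N\to K(x,x)\nu$ vaguely on all of $\R$.

The limit $m$ is real on $\R$ and $m(i)=i$, so it is not constant. Therefore
$\psi\not\equiv0$ in every frame, and its zeros are real by Hurwitz's theorem. By
Lemma~\ref{finite}(iii) a multiple zero would be an atom of $K(x,x)\nu$, so the
zeros are simple. If $\Psi$ vanished at a point, $\psi$ would have a multiple zero
there in some frame.

In the original frame $h$ is given by eq.~(\ref{hN}) with $\Pi$ and $\eta$. As
$|1-st|\ge|y|/|s|$ for real $t$, eq.~(\ref{hbound}) follows, the limit being
$\eta(\{0\})$. A change of frame multiplies $\psi$ by $am+b$ with real $a,b$. By
eq.~(\ref{pick}) this changes $h$ only by $O(1/|y|)$.

\emph{Step 3: convergence of $X_N$.} Lemma~\ref{finite}(ii) gives $|g_N(i)|\le1$.
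So $g_N$ tends to a Pick function $g$ with measure $\psi^2\nu\ne0$. Consequently
$\chi_N=g_N/\psi_N$ and $\tilde\chi_N=(m_N+1/g_N)\chi_N$ converge in $\C_+$, and by
symmetry in the lower half plane. Property (R1) passes to the limit, and so does the
statement about $g$ in every frame. The latter implies that $g-\psi^2\mathcal C_R$
continues across $(-R,R)$. Hence $\chi-\psi\,\mathcal C_R$ continues across each
point of $(-R,R)$ at which $\psi\ne0$. At any given point two independent
combinations $\psi$ are non-zero, and (R2) follows.
\end{proof}

From now on we work with the limit. A zero $x_j$ of $\psi$ is a pole of $m$, of mass
$r_j=-\tilde\psi(x_j)/\psi'(x_j)>0$. Since $\nu$ has no atoms,
$\psi\,\mathcal C_R\to0$ when $z$ tends to $x_j$ vertically. From
$[\Psi,X-\mathcal C_R\Psi]=-1$ we then get $\chi(x_j+i0)=-1/\tilde\psi(x_j)$, that is,
\begin{equation}\label{atzero}
\lim_{y\downarrow0}\frac{g(x_j+iy)}{iy}=\psi'(x_j)\chi(x_j+i0)=\frac1{r_j}>0 .
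\end{equation}
Between consecutive zeros $m$ increases from $-\infty$ to $+\infty$, so the zeros in
different frames interlace or coincide. Whether they accumulate at $+\infty$, or at
$-\infty$, is therefore independent of the frame. They can accumulate at $\pm\infty$
only if $\sigma_\pm>0$. Otherwise $g$ is real and strictly increasing on a half line,
and it vanishes there at every zero of $\psi$.

\subsection{The differential equation}

Put $w(z)=z^\al\omega(1/z)$ for $z\in\C_+$, $|z|>R_0$. The function $w'/w$ is single
valued for $|z|>R_0$, real on the real axis, and $O(1/z)$. In any frame we define
\begin{equation}\label{A}
A=\psi\chi'-\psi'\chi-\frac{w'}w\,\psi\chi=g'+2gh-\frac{w'}w\,g .
\end{equation}
This Wronskian takes the place of the polynomial $A_N$ of \cite{KF,AF}.

\begin{proposition}\label{ode}
Suppose that the zeros of $\psi$ accumulate at $-\infty$. Then $A$ is holomorphic
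for $|z|>R_0$, it is negative at the zeros of $\psi$ in this region, and
$A\sim-a(-z)^n$ at infinity, with $a>0$ and $n\in\mathbb Z$. For large $z\in\C_+$
the functions $u_1=\psi\sqrt{w/A}$ and $u_2=\chi/\sqrt{wA}$ solve the same equation
\begin{equation}\label{ODE}
u''=Qu .
\end{equation}
Here $Q$ has a convergent Laurent series at infinity with real coefficients, and
$Q\sim-a_1(-z)^\kappa$ with $a_1>0$ and an integer $\kappa\ge-1$.
\end{proposition}

\begin{proof}
Near a real point with $|x|>R_0$ the function $\chi$ continues analytically from
either side, and its jump is a constant multiple of $\psi w$. The middle expression
in eq.~(\ref{A}) vanishes for $\chi=\psi w$. So $A$ has no jump. It is holomorphic
for $|z|>R_0$ and real on the real axis. By eqs.~(\ref{pick}), (\ref{hbound}) and (M)
it has at most a pole at infinity. Eq.~(\ref{atzero}) gives $A(x_j)=-1/r_j<0$, which
proves the statements about $A$.

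We choose the roots so that $u_1u_2=g/A$. Then $u_1u_2'-u_1'u_2=1$, and therefore
$Q:=u_1''/u_1=u_2''/u_2$. The first expression is single valued and meromorphic for
large $|z|$, and real on the real axis, because
$u_1'/u_1=-h+w'/(2w)-A'/(2A)$. The second shows that it has no poles at the zeros of
$\psi$. With $v=1/(2u_1u_2)=A/(2g)$ we have
\begin{equation}\label{logder}
\frac{u_1'}{u_1}=-v-\frac{v'}{2v},\qquad \frac{u_2'}{u_2}=v-\frac{v'}{2v}.
\end{equation}
Applying eq.~(\ref{pick}) to $g$, we find for large $z\in\C_+$
\begin{equation}\label{Qv}
Q=v^2-\tfrac12(\log v)''+\tfrac14\big((\log v)'\big)^2=v^2+O(y^{-2}).
\end{equation}
By (M), $Q$ has at most a pole at infinity. If $Q=O(z^{-2})$, infinity would be at
worst a regular singular point of eq.~(\ref{ODE}). Then $\psi$ would grow at most
like a power and be a polynomial, which is impossible. So $\kappa\ge-1$. On the
negative axis $u_1$ is a constant multiple of a real solution with infinitely many
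zeros. Hence $Q$ is negative there.
\end{proof}

\section{Universality}\label{univ}

In the first three subsections we finish the proof of Theorem~\ref{main}. The
remaining ones treat special cases.

\subsection{Finitely many zeros}

Suppose that $\psi$ has finitely many zeros. Then $m$ is rational and not constant.
Replacing $m$ by $-1/m$ if necessary, we choose a frame in which $m(\infty)$ is
finite. Thus $m=m(\infty)+\sum_{j=1}^lr_j/(x_j-z)$ with $l\ge1$, and
\begin{equation}\label{Kfin}
K(z,z')=\psi(z)\psi(z')\frac{m(z)-m(z')}{z-z'}=\sum_{j=1}^lr_j\,e_j(z)e_j(z'),
\qquad e_j(z)=\frac{\psi(z)}{z-x_j}.
\end{equation}
By eq.~(\ref{hbound}) and (M), the entire function $h-\sum(x_j-z)^{-1}$ is a
polynomial of degree at most $d$ with a non-negative coefficient of $z^d$. Hence
$\psi=\pm e^{-U/2}\prod(z-x_j)$, where $U$ is a real polynomial of degree at most
$d+1$ with a non-negative coefficient of $z^{d+1}$. The $e_j$ lie in $L^2(\nu)$,
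because $\psi^2\nu$ is the measure of a Pick function.

If $b\ge0$ is the linear coefficient of $g$, then
\[
\frac{g(z)-g(z')}{z-z'}=b+\int\frac{\psi(x)^2\,d\nu(x)}{(x-z)(x-z')}.
\]
Take $z=x_j+iy$ and $z'=x_k-iy$, and let $y\downarrow0$. Eq.~(\ref{atzero}) and
dominated convergence give $b+\int e_je_k\,d\nu=\delta_{jk}/r_j$. So the
$\sqrt{r_j}\,e_j$ are an orthonormal basis of the space of functions $fe^{-U/2}$,
with $f=f_{l-1}z^{l-1}+\dots+f_0$, for the squared norm
\begin{equation}\label{norm}
\int|f|^2e^{-U}d\nu+b\,|f_{l-1}|^2 .
\end{equation}
Another orthonormal basis is $\varphi_0,\dots,\varphi_{l-2},\sqrt\tau\,\varphi_{l-1}$,
where $\tau$ runs through $(0,1]$ as $b$ runs through $[0,\infty)$. Therefore
eq.~(\ref{Kfin}) is an island kernel.

\subsection{Infinitely many zeros}\label{infinite}

Suppose now that there are infinitely many zeros. After the reflection $x\to-x$, if
necessary, they accumulate at $-\infty$. Then $\sigma_->0$ and
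Proposition~\ref{ode} applies. We show that (R3) holds with an admissible exponent.

\emph{The exponent.} For a large constant $R$ let
\[
\Omega=\{z:\ |z|\ge R^3,\ \ y\ge R|z|^{-\kappa/2}\}.
\]
Every point of $\Omega$ is joined to $iR^3$, within $\Omega$, by an arc
$|z|=\mathrm{const}$ and a piece of the imaginary axis. By eq.~(\ref{Qv}), $v^2/Q$ is
close to $1$ in $\Omega$. So for one choice of the root
\begin{equation}\label{vQ}
v=\sqrt Q+O\big(|z|^{-\kappa/2}y^{-2}\big),\qquad |v|\asymp|z|^{\kappa/2}
\qquad\mbox{in }\Omega .
\end{equation}
The error term has a bounded integral along the paths just described. On the
imaginary axis this is because $\kappa\ge-1$, and the arc contributes
$O(|z|^{-\kappa/2}/y)$.

Let $\theta$ be the sum of the terms with positive powers of $z$ in the expansion of
$\int\sqrt Q$ at infinity. If $\kappa$ is even, $\sqrt Q$ is $i$ times a real Laurent
series. Then $\theta=iP$ with $P$ real and $P(0)=0$, and a logarithmic term in
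$\int\sqrt Q$ has bounded real part. If $\kappa$ is odd, $\sqrt Q$ is $z^{1/2}$ times
a real Laurent series. Then $\theta=z^{1/2}P$ with $P$ real, and there is no
logarithm. In both cases $(\log(u_2/u_1))'=2v$ yields
$|u_2/u_1|\asymp e^{2\re\theta}$. Since $|u_1u_2|\asymp|z|^{-\kappa/2}$, we get
\begin{equation}\label{uOmega}
|u_{1,2}|\asymp|z|^{-\kappa/4}e^{\mp\re\theta}\qquad\mbox{in }\Omega .
\end{equation}

By eq.~(\ref{logder}), $u_{1,2}'/u_{1,2}=O(|z|^{\kappa/2})$ in $\Omega$. Every other
large $z$ with $y\ge0$ is joined to $\Omega$ by a vertical segment of length
$O(|x|^{-\kappa/2})$. On this segment $\theta$ changes by $O(1)$, and the vector
$(u,|x|^{-\kappa/2}u')$ solves a linear system with coefficients $O(|x|^{\kappa/2})$.
By Gronwall's inequality its length changes by a bounded factor. Hence
\begin{equation}\label{uall}
|u_{1,2}|+|z|^{-\kappa/2}|u_{1,2}'|\asymp|z|^{-\kappa/4}e^{\mp\re\theta}
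\qquad\mbox{for all large $z$ with }y\ge0 .
\end{equation}

\emph{The bounds.} In sectors we have $-1/g=-2v/A\sim\pm ic(-z)^{\kappa/2-n}$. The
left side has positive imaginary part, while $\arg(-z)$ ranges over $(-\pi,0)$. This
forces the upper sign and $|\kappa/2-n|\le\frac12$. Thus
\begin{equation}\label{sign}
\theta'\sim i\sqrt{a_1}\,(-z)^{\kappa/2},\qquad \Big|\frac n2-\frac\kappa4\Big|\le\frac14 .
\end{equation}
Since $|\psi|\asymp|u_1||z|^{(n-\al)/2}$ and $|\chi|\asymp|u_2||z|^{(n+\al)/2}$,
eq.~(\ref{uall}) gives the bounds of (R3) for $\psi$ and $\chi$.

By eq.~(\ref{uOmega}), $\log|\psi|=-\re\theta+O(\log|z|)$ in sectors. Moreover
$K(z,\bar z)=|\psi|^2\im m/y$, and $\im m$ is bounded above and below by powers of
$|z|$ in sectors. Therefore
\begin{equation}\label{growth}
\log K(z,\bar z)=-2\re\theta(z)+O(\log|z|)\qquad\mbox{in sectors.}
\end{equation}
A finite combination of positive powers of $z$ whose real part is $O(\log|z|)$ in a
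sector must vanish. So $\theta$ is determined by $K$, and it is the same in all
frames. This proves (R3) for both components.

\emph{Admissibility.} Eqs.~(\ref{logder}) and (\ref{vQ}) give
$h(iy)\sim\theta'(iy)$. By eq.~(\ref{hbound}) it follows that $\kappa/2\le d$.

Let $\kappa$ be even, so that $n=\kappa/2$ by eq.~(\ref{sign}). Then $Q\le-c$ near
$+\infty$ as well, and the zeros of $\psi$ also accumulate there. Hence $\sigma_+>0$,
and $A$ is negative near both ends of the real axis, so that $n$ is even. Now
eq.~(\ref{sign}) shows that $P$ has odd degree $n+1$ and a positive leading
coefficient. As $n\le d$ and $d$ is odd, we have $n+1\le d$. So $\theta$ is of bulk
type.

Let $\kappa=2k-1$ be odd. Then $0\le k\le d$, and eq.~(\ref{sign}) gives
$P(x)\sim-c(-x)^k$. Suppose that $\sigma_+>0$. Near $+\infty$ we have $Q>0$, so that
$|u_1|$ is convex. Also $\int^\infty x^{-C}|u_1|^2dx<\infty$, since $\psi^2\nu$ is the
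measure of a Pick function. A non-negative convex function with this property grows
at most like a power, and so does its derivative. By eq.~(\ref{uall}),
$\theta(x)\ge-C\log x$ for large $x$, which means that $k$ is odd. So $\theta$ is of
edge type, and part (b) of the theorem is proved.

\subsection{Uniqueness and existence}

Let $Y_1$ and $Y_2$ be the matrices with columns $\Psi,X$ for two solutions of
RH$(\nu,\theta)$, and put $S=Y_2Y_1^{-1}$. Replacing $X$ by $X-\mathcal C_R\Psi$ in
both matrices does not change $S$. So $S$ is entire by (R2). By (R1) it is real and
has determinant one. Its entries are sums of products of a component of one $\Psi$
with a component of the other $X$, so (R3) gives $S=O(|z|^{1/2})$. By Liouville's
theorem $S$ is constant, which proves uniqueness.

The existence of solutions will follow from the construction of ensembles in (c).
The construction pins most of the eigenvalues far from the origin.

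\begin{lemma}\label{pin}
Let $G\not\equiv0$ be a locally uniform limit of functions
$G_n=\pm e^{-\hat V_n/2}\prod_{t\in S_n}(z-t)$. Here the $\hat V_n$ are real
polynomials of degree at most $d$, and the $S_n$ are finite subsets of
$\R\setminus[-R,R]$ with $|S_n|\to\infty$. Let $b\ge0$, and suppose that the space
$\{fG:\deg f<l\}$ lies in $L^2(\nu)$. Then its reproducing kernel for the squared
norm $\int|fG|^2d\nu+b|f_{l-1}|^2$ is a locally uniform limit of kernels $K_N$ with
$N\to\infty$, $\deg V_N\le d$, and $\nu_N=\nu$ on $[-R,R]$.
\end{lemma}

\begin{proof}
Take $N=l+|S_n|$, $V_N=\hat V_n$ and, for large $R'$ and $t_0$,
\[
\nu_N=\nu|_{[-R',R']}+\Gamma\sum_{t\in S_n}\delta_t
+b\,t_0^{2-2l}G_n(t_0)^{-2}\delta_{t_0}.
\]
As $\Gamma\to\infty$, $K_N$ tends to the reproducing kernel of the subspace of
functions vanishing on $S_n$, which is $\{fG_n:\deg f<l\}$. Now let $t_0\to\infty$,
then $n\to\infty$, and then $R'\to\infty$. At each stage the $l\times l$ Gram matrix
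converges to an invertible matrix.
\end{proof}

For an island write $U/2=\gamma z^{d+1}+\cdots$ with $\gamma\ge0$. Choose $S_n$ with
$|S_n|\to\infty$, $\min_{S_n}|t|\to\infty$ and $\sum_{S_n}t^{-d-1}\to(d+1)\gamma$.
Then $\prod_{S_n}E_d(z/t)\to e^{-\gamma z^{d+1}}$. So the lemma applies to
$G=e^{-U/2}$ for every $R$. In view of eq.~(\ref{norm}), a diagonal sequence proves (c)
for island kernels.

Now let $\theta$ be admissible. By reflection we may take it of bulk or edge type. We
first construct a real entire function that grows like $e^{-\theta}$. The function
$\im\theta(x+i0)$ is non-decreasing outside a compact set. So there is a
non-decreasing integer-valued function $k(x)$, with unit jumps at distinct non-zero
points $t_j$, such that $\beta(x)=\im\theta(x+i0)-\pi k(x)$ is bounded. In $\C_+$ put
\[
\psi_0=e^{-\theta}B,\qquad
B(z)=\exp\Big\{\frac1\pi\int\Big(\frac1{x-z}-\frac x{1+x^2}\Big)\beta(x)\,dx\Big\}.
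\]
The argument of $\psi_0$ is locally bounded and has the boundary values $-\pi k(x)$.
By the reflection principle $\psi_0$ is a real entire function with simple zeros at
the $t_j$.

Since $\arg B$ is bounded, $iB^{\pm\epsilon}$ are Pick functions for small
$\epsilon$. Hence $|B|^{\pm1}\le C((1+|z|^2)/y)^C$. On a half disc of radius
$|a|^{-d}$ around a large real $a$ the function $\theta$ varies by $O(1)$, so (M)
gives
\begin{equation}\label{psi0}
|\psi_0|\le C(1+|z|)^Ce^{-\re\theta}\ \mbox{ for }y\ge0,\qquad
\log|\psi_0|=-\re\theta+O(\log|z|)\ \mbox{ in sectors.}
\end{equation}
By admissibility, $\re\theta\ge0$ on $\supp\nu$ outside a compact set. After dividing
out finitely many zeros we may therefore assume that $\psi_0\in L^2(\nu)$. The order
of $\psi_0$ is less than $d+1$. By Hadamard's theorem, $\psi_0$ is
$\pm\prod E_d(z/t_j)$ times the exponential of a real polynomial of degree at most $d$.

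Order the $t_j$ by modulus. Let $\mathcal H_l\subset L^2(\nu)$ be the span of
$\psi_0/(z-t_j)$, $j\le l$, and let $K^{(l)}$ be its reproducing kernel. We bound
these kernels uniformly in $l$. Put $R=2R_0$. In the edge case let $E=(-\infty,-R]$
and $\zeta=(z+R)^{1/2}$. In the bulk case let $E=\R\setminus(-R,R)$ and
$\zeta=(R^2-z^2)^{1/2}$. Let $\theta_E$ be $\zeta$ times the polynomial part of the
expansion of $\theta/\zeta$ in $\C_+$; this polynomial is real. Then $\theta_E$ is
holomorphic off $E$, it is purely imaginary on both sides of $E$, and
$\theta_E=\theta+O(1)$ in $\C_+$. For $f\in\mathcal H_l$ consider
\[
F=f\,e^{\theta_E}\big(1+(z+R)^{1/2}\big)^{-C_1}.
\]
If $C_1$ is large, independently of $f$ and $l$, then $F$ vanishes at infinity by
eq.~(\ref{psi0}). Its boundary values satisfy $\int_E|F_\pm|\,dx\le C\|f\|_{L^2(\nu)}$,
by eq.~(\ref{tail}) and the Cauchy--Schwarz inequality. Cauchy's formula gives
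$|F(z)|\le C\|f\|/\operatorname{dist}(z,E)$. Hence, for $y\ge0$,
\begin{equation}\label{Kl}
c\,\frac{|\psi_0(z)|^2}{|z-t_1|^2}\le K^{(l)}(z,\bar z)
\le C\,\frac{(1+|z|)^C}{\operatorname{dist}(z,E)^2}\,e^{-2\re\theta(z)} .
\end{equation}
The spaces $\mathcal H_l$ increase, so the $K^{(l)}$ converge locally uniformly in
$(\C\setminus E)^2$.

Lemma~\ref{pin} applies to $\mathcal H_l$, with $b=0$, with
$G=\psi_0/\prod_{j\le l}(z-t_j)$, and with any radius below $|t_{l+1}|$. A diagonal
sequence of ensembles then satisfies (A1), and its kernels have the same limit in
$(\C\setminus E)^2$ as the $K^{(l)}$. In particular (A2) holds on $J=(-R,-R_0)$. By
part (b), a subsequence converges to a kernel $K$ from our list. By
eqs.~(\ref{psi0}) and (\ref{Kl}), $K$ satisfies eq.~(\ref{growth}) with the given
$\theta$.

An island kernel satisfies eq.~(\ref{growth}) with $U/2$ in place of $\theta$, and an
admissible exponent is never a real polynomial. So $K$ is not an island kernel, and
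the exponent found for it in subsect.~\ref{infinite} is $\theta$. The limit $(\Psi,X)$
therefore solves RH$(\nu,\theta)$. Eq.~(\ref{growth}) also shows that different
exponents give different kernels. This completes the proof of
Theorem~\ref{main}.\hfill$\Box$

\subsection{The hard edge}

By uniqueness, a limit is identified as soon as one solution of (R1)--(R3) has been
written down. Let $d\nu=x^\al dx$ on $(0,\infty)$, with $\al>-1$. The admissible
exponents are those of reflected edge type. For constant $P$ they are dilations of
$\theta=iz^{1/2}$, and then a solution is given in $\C_+$ by
\begin{equation}\label{bessel}
\Psi=\frac{z^{-\al/2}}{\sqrt2}\binom{\sqrt z\,J_{\al+1}(\sqrt z)}{J_\al(\sqrt z)},
\qquad
X=\frac{\pi i\,z^{\al/2}}{\sqrt2}
\binom{\sqrt z\,H^{(1)}_{\al+1}(\sqrt z)}{H^{(1)}_\al(\sqrt z)} .
\end{equation}
Indeed, (R1) is the Wronskian relation between $J_\al$ and $H_\al^{(1)}$. Further, $X$
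is real for $x<0$, has imaginary part $\pi x^\al\Psi$ for $x>0$, and is $o(1/|z|)$ at
the origin, which gives (R2). The standard asymptotics give (R3). These are the Bessel
and Hankel functions of \cite{AF}, and $K$ is the Bessel kernel.

\begin{corollary}
Suppose that the $\mu_N$ live on $[0,\infty)$, that constant multiples of them converge
vaguely to $x^\al\mathbf 1_{x>0}\,dx$, and that {\rm(A2)} holds. Then every
subsequential limit is an island kernel or a dilation of the Bessel kernel.
\end{corollary}

\begin{proof}
We apply the theorem with $d=1$ and constant $V_N$, and have to exclude $\deg P=1$. In
that case (R3) would give $\psi(x)\to0$ as $x\to-\infty$. But $g_N$ is increasing on
$(-\infty,0)$, so $\psi_N$ has at most one negative zero. Along a subsequence this zero
is absent or converges in $[-\infty,0]$. From $h_N=\sum(x_j-z)^{-1}$ we obtain $h\ge0$
near $-\infty$. Thus $|\psi(x)|$ does not decrease as $x\to-\infty$, a contradiction.
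\end{proof}

\subsection{The bulk and the soft edge}

Let $\nu=dx$ and $d=1$. The exponents of bulk type are $\theta=i\pi\varrho z$ with
$\varrho>0$. A solution is given in $\C_+$ by
\begin{equation}\label{sine}
\Psi=\frac1{\sqrt\pi}\binom{-\cos\pi\varrho z}{\sin\pi\varrho z},\qquad
X=\sqrt\pi\,e^{i\pi\varrho z}\binom{-i}1,\qquad
K(z,z')=\frac{\sin\pi\varrho(z-z')}{\pi(z-z')}.
\end{equation}
For the edge exponent $\theta=\frac23z^{3/2}$ we take in $\C_+$
\begin{equation}\label{airy}
\Psi=\binom{-\Ai'}{\Ai},\qquad X=\binom{-\chi'}{\chi},\qquad
\chi(z)=\pi\big(i\Ai(z)-\Bi(z)\big)=2\pi i\,e^{\pi i/3}\Ai(e^{-2\pi i/3}z).
\end{equation}
Here (R1) follows from $\Ai\Bi'-\Ai'\Bi=1/\pi$, (R2) from the first expression for
$\chi$, and (R3) from the second together with the asymptotics of
$\Ai$.\footnote{In \cite{AF} the rotations by $e^{\pm2\pi i/3}$ are assigned to the
opposite half planes. The choice in eq.~(\ref{airy}) is forced by (R3).} The kernel is
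the Airy kernel. The substitution $z\to az+b$, with $a>0$, gives the exponent
$z^{1/2}(\frac23a^{3/2}z+a^{1/2}b)$, and hence every exponent of edge type. Finally, for
an island $U$ must be a strictly convex quadratic, so that the $\varphi_j$ are Hermite
functions. With the remark on (A2) in sect.~\ref{defs} we arrive at the following.

\begin{corollary}\label{three}
Suppose that $e^{a_N+b_Nx}d\mu_N\to dx$ vaguely, for some real $a_N,b_N$. Suppose also
that the eigenvalues converge in distribution to a point process that is not almost
surely empty and hits no fixed point with positive probability. Then, up to an affine
map, this process is the sine process, the Airy process, or a Gaussian Unitary Ensemble
whose size is $l$ with some probability $\tau\in(0,1]$ and $l-1$ otherwise. All these
cases occur.
\end{corollary}

\subsection{The largest eigenvalue}

We order the eigenvalues as $\la_1>\la_2>\cdots$. The classification implies an analogue
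of the extremal types theorem.

\begin{corollary}\label{types}
Suppose that $e^{a_N+b_Nx}d\mu_N\to dx$ vaguely and that $\la_1$ converges in distribution
to an atomless law on $\R$. Up to an increasing affine map, this law is the Tracy--Widom
law or the law of the largest eigenvalue in one of the finite Gaussian ensembles of
Corollary~\ref{three}.
\end{corollary}

\begin{proof}
Take $J=(x_0,\infty)$, where the limiting distribution function at $x_0$ lies strictly
between $0$ and $1$. The Fredholm determinant formula gives
$\mathbb P(\la_1\le x_0)\le e^{-\rho_N(J)}$, so $\rho_N(J)$ is bounded. A subsequential
limit of $\rho_N$ dominates the limiting law on $J$. So (A2) holds along a subsequence,
and the theorem applies. Since $\la_1$ is tight, the limiting process has a last point,
and this point has the limiting law. This rules out the sine process and the reflected
Airy process.
\end{proof}

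For convex potentials no convergence has to be assumed. The next statement allows the
potential to depend on $N$, and it needs less smoothness than the edge theorems of
\cite{MM,BEY}. Unlike them, it does not compute the centring and the scale.

\begin{corollary}\label{TW}
Let $d\mu_N=e^{-W_N}dx$ with $W_N$ convex, and let $\bar\la_N$ and $s_N$ be the mean and
the standard deviation of $\la_1$. Suppose that $W_N(\bar\la_N+s_Nx)$ differs from an
affine function of $x$, depending on $N$, by $o(1)$ locally uniformly. Then
$(\la_1-\bar\la_N)/s_N$ converges in distribution to the Tracy--Widom law, normalized to
mean zero and variance one. The hypothesis holds whenever $W_N\in C^2(\R)$,
$\inf W_N''>0$ and $\sup W_N''/\inf W_N''=o(\log N)$.
\end{corollary}

\begin{proof}
We use the standard fact that the log-concave probability densities with mean zero and
variance one form a compact subset of $L^1(\R)$, with a common bound $Ce^{-c|x|}$. The
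ordered eigenvalues have a log-concave density. By Pr\'ekopa's theorem on marginals, so
does $\la_1$. Every subsequential limit of $(\la_1-\bar\la_N)/s_N$ is therefore atomless,
with mean zero and variance one. By the proof of Corollary~\ref{types}, it suffices to show
that the limiting process has infinitely many points.

Given $\la_{l+1},\dots,\la_N$, the $l$ largest eigenvalues form an ensemble (\ref{ens}) with
the log-concave weight
\begin{equation}\label{cond}
e^{-W_N(x)}\prod_{j>l}(x-\la_j)^2\ \mathbf 1_{x>\la_{l+1}} .
\end{equation}
For ensembles of size $l$ the ratio $\langle(\la_1-\la_l)^2\rangle/\Var\la_1$ is invariant
under affine maps, and it is continuous on the compact set of weights just mentioned. So it
is bounded by some $C_l$. The averaged conditional variance of $\la_1$ is at most $s_N^2$,
and hence $\langle(\la_1-\la_l)^2\rangle\le C_ls_N^2$. Every rescaled $\la_l$ is thus tight,
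which proves the first assertion.

Now let $a=\inf W_N''>0$. The weight (\ref{cond}) defines a law on $l\times l$ Hermitian
matrices $H$ that has a log-concave density with respect to the Gaussian law
$\propto e^{-a\operatorname{Tr}H^2/2}$. By Harg\'e's inequality \cite{Harge}, the average of a
convex function of $H-\langle H\rangle$ under such a law is at most its Gaussian average. The
matrix $\langle H\rangle$ is scalar by unitary invariance, and the Gaussian average of
$\|H\|^2$ is at most $Cl/a$. So $\langle(\la_1-\la_l)^2\rangle\le Cl/a$.

The Brascamp--Lieb inequality \cite{BL} states that
$s_N^2\le\langle(\mathsf H^{-1})_{11}\rangle$, where $\mathsf H$ is the Hessian of minus the
logarithm of the density of the ordered eigenvalues. For $\xi\in\R^N$ we have
\[
\xi^{\mathsf T}\mathsf H\xi\ \ge\ \sum_{l=2}^N
\Big(a\xi_l^2+\frac{2(\xi_1-\xi_l)^2}{(\la_1-\la_l)^2}\Big)
\ \ge\ \xi_1^2\sum_{l=2}^N\frac1{d_l},\qquad d_l=\frac1a+\frac{(\la_1-\la_l)^2}2 .
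\]
Thus $(\mathsf H^{-1})_{11}\le(\sum1/d_l)^{-1}$. The right side is concave in the $d_l$, so
Jensen's inequality gives $s_N^2\le(\sum1/\langle d_l\rangle)^{-1}\le C/(a\log N)$. Hence
$s_N^2\sup W_N''\to0$, and Taylor's formula gives the hypothesis.
\end{proof}

\section{Discussion}\label{con}

Under the local assumptions (A1) and (A2), everything outside the window acts on the limit
through finitely many real numbers: the coefficients of $P$, or the data $U,l,\tau$ of an
island. This is so although the measure outside is arbitrary. The Cauchy transforms are
essential to the argument, even for statements that concern only the eigenvalues. They supply
the second solution of eq.~(\ref{ODE}), and their product with the polynomials is the Pick
function on which the estimates rest.

The degree $d$ limits the order of criticality that can be seen. For $\nu=dx$, the step from
$d=1$ to $d=3$ adds the islands with quartic $U$ and, up to affine maps, exactly the exponents
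\[
i\big(\tfrac43z^3+sz\big)\qquad\mbox{and}\qquad z^{7/2}+tz^{3/2}+sz^{1/2},
\qquad s,t\in\R .
\]
Up to normalization these are the exponents of the model problems in \cite{BI,CK}, related to
Painlev\'e II, and in \cite{CV}, related to the second member of the Painlev\'e I hierarchy.
Higher edge exponents appear in \cite{CIK}, and linear $P$ at a hard edge in \cite{CK2}. Those
papers analyse particular scalings. Theorem~\ref{main} shows that no scaling satisfying (A1)
and (A2) leads outside the list.

The theorem does not locate the windows for a given potential, nor does it compute $P$ from the
equilibrium measure. For this reason its conclusion holds along subsequences, and it gives no
rate of convergence. Corollary~\ref{TW} is an example in which soft arguments remove the need
for subsequences. The ratios in eq.~(\ref{ratio}) contain an even number of characteristic
polynomials; for an odd number the matrices $T_N$ do not drop out.

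It would be interesting to allow a lattice for $\nu$, which should produce the discrete
universality classes. One may also ask whether a list of the same form holds in the orthogonal
and symplectic ensembles. Our proof uses the unitary symmetry throughout.

\end{document}
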